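# WORST-OF-√P: TEST-TIME SCALING OF THE HEAVIEST PARTICLE IN TRAINING-FREE GUIDANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle guidance produces $P$ weighted trajectories, from which one output must be chosen. A natural choice is the particle with the largest final weight. We show that after even one resampling step, this choice can turn additional compute into unbounded harm. For a class of linear inverse problems, the loss of the heaviest particle grows as $c\log P$ with an explicit $c>0$. This holds with an exact denoiser, exact look-ahead potentials, and an objective equal to the evaluation loss. When resampling continues until shortly before the end, the heaviest particle is about as bad as the *worst* of $\sqrt P$ independent samples from the target. The proof rests on a limit shape theorem for resampled populations. We also find how far the final weights can be sharpened. With exact potentials, sampling in proportion to $W^\beta$ is safe in the large-budget limit for every model when $1\le\beta\le2$, and can diverge for every $\beta>2$. Finally, for a short last step from an arbitrary population, we show that the preference for bad outputs already appears with two or three particles.

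## 1 INTRODUCTION

Sequential Monte Carlo (SMC) is a standard way to spend test-time compute on a guided diffusion model (Wu et al., 2023; Kim et al., 2025). It propagates $P$ trajectories, weights them by an objective, and periodically resamples them. Its guarantees concern the weighted population, which approaches a target law as $P$ grows (Del Moral, 2004; Strasman et al., 2026).

Anonymous (2027) build their account of particle scaling on this fact: the sampler and weights fix a law $\nu$, and the budget controls how well $\nu$ is approximated. Their implementation, however, returns the particle with the largest running weight, and their Appendix A.1.2 notes that the analysis does not cover this step. The choice looks like a free round of best-of-$P$ selection on top of SMC. We ask what it returns as $P$ grows.

Resampling resets the weights. A final weight therefore records how much a particle has *improved* since the last reset. Under a quadratic loss, particles with large residuals can improve the most, and they remain bad afterwards. Prior work has observed that the heaviest particle need not be the posterior mode (Driessen & Boers, 2008), and that contests favor competitors with high variance (Evans et al., 2014; Aldous, 2019). To our knowledge, the dependence of the heaviest particle's quality on the budget has not been determined.

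Our contributions are:

1. **Scaling law**: we find the limit shape of a resampled population, including its rarest members. From it we derive the exact rate at which the heaviest particle's loss diverges.
2. **Limits of sharpening**: we show that, with exact potentials, $2$ is the largest power of the final weights that is safe for all models. With plug-in potentials, no power above $1$ is safe.
3. **Finite budgets and bounded data**: for a last step from an arbitrary population, we show that the heaviest particle can be worse than a uniformly random one. With transition-corrected weights, its expected loss is close to the largest in the population, up to a term in the number of measurements.

## 2 SETUP

### 2.1 PARTICLE GUIDANCE

A sampler uses independent noises $Z_1,\dots,Z_n\sim\mathcal N(0,I_d)$, indexed in sampling order. We write $q$ for their law and identify a particle with its noise history. The cumulative weight after step $k$ is $e^{-\Phi_k(Z_{1:k})}$, where $\Phi_0=0$ and $\mathbb E_qe^{-\Phi_k}<\infty$. The target is $\nu\propto e^{-\Phi_n}q$.

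A *schedule* $0=t_0<t_1<\dots<t_m<t_{m+1}=n$ divides sampling into windows. In window $i$, each particle receives fresh independent noise up to time $t_i$ and acquires the running weight

$$W=\exp(\Phi_{t_{i-1}}-\Phi_{t_i}).\tag{1}$$

For $i\le m$, the population is then resampled to $P$ equally weighted particles. We write $\tau=t_m$ for the last resampling time, and assume:

**(R)** Conditionally on the past, any subset of particles with total normalized weight $w$ has a number of offspring with mean $Pw$ and variance at most $Pw$.

Multinomial, residual and stratified resampling (Douc et al., 2005) satisfy (R), since each makes this number a sum of independent Bernoulli variables and a nonnegative constant.

### 2.2 TERMINAL PICKS

For $0<\beta<\infty$, the *$\beta$-pick* returns a particle with probability proportional to $W^\beta$, where $W$ is its final running weight. The *proportional pick* has $\beta=1$ and converges to $\nu$. The *heaviest pick*, $\beta=\infty$, returns a particle with the largest $W$. We write $X^{(\beta)}$ for the returned output.

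### 2.3 LINEAR INVERSE PROBLEMS

The loss is $J(x)=\frac12\|Ax-y\|^2$ with $A\ne0$. The prior is any compactly supported law convolved with $\mathcal N(0,s^2I)$, $s>0$. This includes every finite dataset with Gaussian smoothing.

**Sampler.** Fix noise levels $\sigma_1>\dots>\sigma_n\ge0$, and let $D_k(x)=\mathbb E[x_0\mid x_0+\sigma_k\varepsilon=x]$ be the exact denoiser. The ancestral sampler starts at $X_1=\omega_1Z_1$ and moves by

$$X_{k+1}=D_k(X_k)+\frac{\sigma_{k+1}^2}{\sigma_k^2}\big(X_k-D_k(X_k)\big)+g_k(X_k)+\omega_{k+1}Z_{k+1}.\tag{2}$$

The scales $\omega_k>0$ are arbitrary. Each $g_k$ is any bounded guide, such as zero or a clamped gradient. The output is $X_{\rm out}=D_n(X_n)$.

**Weights.** For $k\ge1$ we allow either of two potentials:

$$\Phi_k=J(D_k(X_k))\quad\text{(plug-in)},\qquad \Phi_k=-\log\mathbb E_q\big[e^{-J(X_{\rm out})}\mid Z_{1:k}\big]\quad\text{(exact)}.\tag{3}$$

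Both end at $\Phi_n=J(X_{\rm out})$. Following Anonymous (2027), we call the resulting weights *simplified*. The *transition-corrected* weights also include the ratio of unguided to guided transition densities.

## 3 WHAT MORE PARTICLES CHANGE

Convergence to $\nu$ describes the bulk of the population, whereas the heaviest particle can lie at its edge. We first describe that edge, then locate the pick on it.

### 3.1 THE SHAPE OF A RESAMPLED POPULATION

This subsection needs only potentials that grow quadratically:

**(Q)** There are continuous functions $\phi_k$ with $\phi_k(tz)=t^2\phi_k(z)$ for $t\ge0$ and $\frac12\|z\|^2+\phi_k(z)>0$ for $z\neq0$. For every $\epsilon>0$, there is a constant $C_\epsilon$ with $|\Phi_k(z)-\phi_k(z)|\le\epsilon\|z\|^2+C_\epsilon$.

With $\phi_0=0$, define

$$I_i(z)=\tfrac12\|z_{1:t_i}\|^2+\phi_{t_{i-1}}(z),\qquad I=I_{m+1},\qquad F=\phi_\tau-\phi_n,$$

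$$\mathcal S=\{z: I_i(z)\le1\text{ for all }1\le i\le m+1\}.$$

Here $I_i$ measures how rare a history is at the end of window $i$, and $F$ measures its final log-weight.

**Theorem 3.1** (Limit shape). *Fix a schedule and assume (R) and (Q). Divide each final history by $\sqrt{\log P}$. As $P\to\infty$, in probability:*

1. *The set of rescaled histories converges to $\mathcal S$ in Hausdorff distance.*
2. *The rescaled history of the $\beta$-pick approaches the set of maximizers over $\mathcal S$ of $\beta F-I$ if $\beta<\infty$, and of $F$ if $\beta=\infty$.*

The proof is in Appendix A.2. There is one constraint per window because a history that dies out once cannot return, however strongly later weights would favor it.

### 3.2 THE LOSS OF THE HEAVIEST PARTICLE

For the model of Section 2.3, the maximization can be solved. Suppose resampling occurs at least once, and set

$$b_k=\frac{s^2\omega_k}{s^2+\sigma_k^2},\qquad a=\|A\|^2\sum_{k\le\tau}b_k^2,\qquad v=\|A\|^2\sum_{k>\tau}b_k^2,$$

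where $\|A\|$ is the operator norm. Thus $a$ and $v$ measure the noise injected before and after the last resampling. Put $h=1$ for plug-in potentials and $h=1/(1+v)$ for exact potentials. Define $\mu\in(0,1)$ and $c>0$ by

$$h(1-\mu)=\frac\mu a+\frac{\mu}{\mu+v},\qquad c=\frac{\mu^2}{v+(h+1/a)(\mu+v)^2}.\tag{4}$$

The root exists and is unique: on $[0,1]$, the left side decreases to zero and the right side increases from zero.

**Theorem 3.2** (Scaling law). *In the model of Section 2.3, assume (R) and $1\le\tau<n$. For either potential, with simplified or transition-corrected weights:*

1. *If $\beta>1/\mu$, and in particular for the heaviest pick,*
$$\frac{J(X^{(\beta)})}{\log P}\longrightarrow c\quad\text{in probability}.\tag{5}$$
2. *If $\beta<1/\mu$, the law of $X^{(\beta)}$ converges to a law with finite expected loss.*
3. *The largest loss among $\lceil P^\theta\rceil$ independent samples from $\nu$ also satisfies Equation 5, where $\theta=c\,(1+a+v)/(a+v)$. For fixed $a$, $\theta\to1/2$ as $v\to0$.*

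The proof is in Appendix A.3. The constant is unaffected by the bounded guide, the observation, the compactly supported part of the prior, and the earlier resampling times. Since a single run of the sampler has finite expected loss, the expected gain of the heaviest pick over that run tends to $-\infty$.

**Adaptive resampling.** The result extends to any resampling trigger, including a threshold on effective sample size (ESS). Write $c(\tau)$ for the constant above, and put $c(0)=0$. Then $J(X^{(\infty)})/\log P-c(\tau)\to0$ in probability, even though $\tau$ is random. Without resampling, the heaviest pick under simplified weights is exactly best-of-$P$. A single resampling step reverses its response to the budget.

**Effective sample size.** A high final value of $\mathrm{ESS}=(\sum W)^2/\sum W^2$ is usually reassuring. For this pick it can signal faster divergence. Consider the *two-step model*, with $A=I_d$, $y=0$, no guidance, and one resampling step. The first clean prediction is $\sqrt a\,Z_1$, and the output is $\sqrt a\,Z_1+\sqrt v\,Z_2$.

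**Corollary 3.3.** *In the two-step model with exact potentials, let $P\to\infty$ and then $a\to\infty$. The final $\mathrm{ESS}/P$ tends to $\rho=(1+v)^{-d}$. With $\zeta=\sqrt{1-\rho^{1/d}}$,*

$$\theta\longrightarrow\frac12\cdot\frac{1-\zeta}{1+\zeta},\qquad\frac1\mu\longrightarrow1+\frac1\zeta.\tag{6}$$

For $d=1$, ESS readings of $0.5$, $0.75$ and $0.96$ give exponents of about $0.086$, $1/6$ and $1/3$.

### 3.3 LIMITS OF SHARPENING

One might compromise between the proportional and heaviest picks by choosing a moderate $\beta$. The range in which this is always safe has an exact endpoint.

**Theorem 3.4** (Sharpening threshold).

1. *Take any sampler, any measurable loss $J\ge0$, and any fixed schedule with resampling satisfying (R). Use simplified weights with exact potentials. For $1\le\beta\le2$, the law of the $\beta$-pick converges to a law $\nu_\beta$ with*
$$\mathbb E_{\nu_\beta}J\le-\log\mathbb E_qe^{-J}\le\mathbb E_qJ.\tag{7}$$
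2. *For every $\beta>2$, there is a one-dimensional Gaussian problem with exact potentials in which $J(X^{(\beta)})\to\infty$ in probability.*
3. *With plug-in potentials, such a problem exists for every $\beta>1$.*

The proof is in Appendix A.4. To see why the threshold is $2$, consider an ancestor that succeeds with a small probability $H$. Resampling scales its frequency by $H$, a fraction $H$ of its copies succeed, and each success has weight $1/H$. Its influence on the pick is therefore $H^{2-\beta}$. Above $\beta=2$, less promising ancestors have more influence.

## 4 RESULTS FOR AN ARBITRARY POPULATION

Theorem 3.2 uses large budgets and Gaussian tails. We now isolate the last step and show that the preference for bad outputs needs neither.

Condition on any equally weighted population of clean predictions $x_1,\dots,x_P$, produced by any prior and any resampling scheme. Suppose $AA^\top=\lambda I_r$, as in inpainting or block-average super-resolution with $r$ measurements. The last step is an unclamped gradient-guided move:

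$$x_p'=x_p-\omega^2\nabla J(x_p)+\omega Z_p,\qquad v=\lambda\omega^2<1.\tag{8}$$

The simplified weight is $e^{J(x_p)-J(x_p')}$. The transition-corrected weight multiplies this by the density ratio of $\mathcal N(x_p,\omega^2I)$ to the law in Equation 8. Write $\xi_p=AZ_p/\sqrt\lambda\sim\mathcal N(0,I_r)$. Proofs are in Appendix A.5.

### 4.1 TRANSITION-CORRECTED WEIGHTS

**Proposition 4.1.** *The transition-corrected weights satisfy*

$$\log W_p=\frac{v}{1-v}\Big(J(x_p')-\tfrac12\|\xi_p\|^2\Big).\tag{9}$$

*Consequently, for every population and every $P$,*

$$\mathbb E\,J(X^{(\infty)})\ \ge\ (1-v)^2\max_pJ(x_p)-\frac{(1-v)r}{2}.\tag{10}$$

The final loss enters Equation 9 with a *positive* sign. The correction cancels the first-order reward for favorable noise, and the heaviest pick becomes a noisy search for the worst output.

### 4.2 SMALL BUDGETS

**Proposition 4.2.** *Suppose $0<J(x_1)<\dots<J(x_P)$. Use simplified weights with $P\ge3$, or transition-corrected weights with $P\ge2$. As $v\to0$, the probability that particle $p$ is heaviest tends to a limit $\pi_p$, and*

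$$\pi_1<\pi_2<\dots<\pi_P.$$

In the same limit, the proportional pick is uniform. The heaviest pick therefore has stochastically larger loss, and its most likely output is the worst particle. For simplified weights, this is an application of a contest inequality of Evans et al. (2014).

### 4.3 BOUNDED LOSSES

If the predictions are bounded, the loss cannot diverge in this way. It can instead reach its worst possible value.

**Proposition 4.3.** *Use simplified weights. Let $P\to\infty$ with $v\log P\to B\in[0,\infty)$. Suppose $J(x_p)\le J_*$ for all $p$, where $J_*>0$. Suppose also that, for each $\epsilon>0$, the fraction of particles with $J(x_p)>J_*-\epsilon$ has a positive lower limit. Then*

$$J(X^{(\infty)})\longrightarrow\big(\sqrt{J_*}-\sqrt B\big)_+^2\quad\text{in probability}.\tag{11}$$

Large budgets with $\log P\ll1/v$ thus return the worst loss. Zero loss is recovered only at budgets of about $e^{J_*/v}$.

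## 5 CONCLUSION

The terminal pick determines whether more particles refine a fixed law. The proportional pick does so, while the heaviest pick follows the edge of the population and can become arbitrarily bad even when the model and objective are exact. The remedy needs no further model evaluations. To sample from the target, draw in proportion to the final weights. To optimize the objective, return the particle with the smallest final loss, which was already computed to form its weight.

## REFERENCES

David Aldous. A prediction tournament paradox. arXiv:1903.02131, 2019.

Anonymous. Beyond more samples: Test-time scaling of training-free guidance in generative models. Under review at ICLR, 2027.

Peter Bickel, Bo Li, and Thomas Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287, 2008.

J. D. Biggins. The asymptotic shape of the branching random walk. *Advances in Applied Probability*, 10, 1978.

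Pierre Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

Bernard Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46, 1985.

Randal Douc, Olivier Cappé, and Eric Moulines. Comparison of resampling schemes for particle filtering. arXiv:cs/0507025, 2005.

Randal Douc, Arnaud Guillin, and Jamal Najim. Moderate deviations for particle filtering. arXiv:math/0401058, 2004.

Hans Driessen and Yvo Boers. MAP estimation in particle filter tracking. In *IET Seminar on Target Tracking and Data Fusion*, 2008.

Steven N. Evans, Ronald L. Rivest, and Philip B. Stark. Leading the field: Fortune favors the bold in Thurstonian choice models. arXiv:1409.5924, 2014.

Leo Gao, John Schulman, and Jacob Hilton. Scaling laws for reward model overoptimization. In *ICML*, 2023.

Sunwoo Kim, Minkyu Kim, and Dongmin Park. Test-time alignment of diffusion models without reward over-optimization. In *ICLR*, 2025.

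Stanislas Strasman, Gabriel Victorino Cardoso, Sylvain Le Corff, Vincent Lemaire, and Antonio Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780, 2026.

Luhuan Wu, Brian L. Trippe, Christian A. Naesseth, David M. Blei, and John P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. In *NeurIPS*, 2023.

## A THEORY

**Notation and shared conventions.** Put $L=\log P$. "With high probability" (w.h.p.) means with probability tending to one as $P\to\infty$. Let $\eta_i^P$ be the unweighted empirical law of the histories at the end of window $i$, before resampling. Define

$$\mathcal Z_i=\mathbb E_qe^{-\Phi_{t_i}},\qquad\eta_i(f)=\frac{\mathbb E_q[e^{-\Phi_{t_{i-1}}}f]}{\mathcal Z_{i-1}},\qquad\bar W_i=\eta_i^P(W),\qquad\Gamma_i=\prod_{j\le i}\bar W_j.$$

In particular, $\mathcal Z_0=\Gamma_0=1$.

### A.1 THE BULK OF THE POPULATION

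The following facts are standard (Del Moral, 2004). We prove them under our assumptions because the running weights are unbounded.

**Lemma A.1.** *Under (R), for each window $i$:*

*(a) $\mathbb E[\Gamma_{i-1}\eta_i^P(f)]=\mathcal Z_{i-1}\eta_i(f)$ for $f\ge0$.*

*(b) $\eta_i^P(f)\to\eta_i(f)$ in probability for $f\in L^1(\eta_i)$. In particular, $\bar W_i\to\mathcal Z_i/\mathcal Z_{i-1}$ and $\Gamma_i\to\mathcal Z_i>0$.*

*Proof.* In window 1 the particles are independent, so both claims hold. Assume them through window $i$. For a function $f$ of histories of length $t_{i+1}$, let $\bar f$ be its average over the noise in window $i+1$. Then

$$\mathbb E[\eta_{i+1}^P(f)\mid\text{past up to the end of window }i]=\eta_i^P(W\bar f)/\bar W_i.$$

Multiplying by $\Gamma_i$ and using (a) at $i$ gives (a) at $i+1$.

After resampling, the fraction of particles in a set $E$ has conditional mean $\eta_i^P(W1_E)/\bar W_i$ and conditional variance at most $1/P$. It therefore converges to $\eta_i(W1_E)/\eta_i(W)$. Uniform approximation by simple functions extends this convergence to bounded $\bar f$. Fresh noise adds conditional variance $O(1/P)$, which proves (b) for bounded $f$.

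For integrable $f$, apply (a) and Markov's inequality to $|f|1_{\{|f|>M\}}$. Since $\Gamma_i\to\mathcal Z_i>0$, the truncation error vanishes in probability as $P\to\infty$ and then $M\to\infty$. ∎

Write $\eta=\eta_{m+1}$. If $\eta(W^\beta)<\infty$, the lemma and bounded convergence give, for every measurable set $E$ of histories,

$$\Pr(\beta\text{-pick}\in E)\longrightarrow\nu_\beta(E):=\frac{\eta(W^\beta1_E)}{\eta(W^\beta)}.\tag{12}$$

### A.2 THE LIMIT SHAPE

*Proof of Theorem 3.1.* By (Q), $I_i(z)$ is at least a positive multiple of $\|z_{1:t_i}\|^2$, so $\mathcal S$ is compact. Also, $\Phi_k(\sqrt Lz)/L\to\phi_k(z)$ uniformly on bounded sets. Write $\hat Z=Z/\sqrt L$. We establish two counting estimates.

**Upper count.** For each $i$, $x\ge0$ and $\epsilon>0$, w.h.p.

$$\#\{\text{particles at the end of window }i: I_i(\hat Z)\ge x\}\le P^{1-x+\epsilon}.\tag{13}$$

Indeed, for small $\delta>0$, (Q) bounds the Lebesgue density of $\eta_i$ by $C_\delta e^{-(1-\delta)I_i}$. Hence $\eta_i(e^{(1-2\delta)I_i})<\infty$, and

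$$\eta_i(I_i\ge xL)\le C_\delta'P^{-(1-2\delta)x}.$$

Choose $\delta$ with $2\delta x<\epsilon$. Lemma A.1(a), Markov's inequality and $\Gamma_{i-1}\to\mathcal Z_{i-1}>0$ give Equation 13.

For $x>1$, a small $\epsilon$ makes the bound less than one, so the count is zero. Every final particle has an ancestor in each window. By homogeneity, for every $\delta>0$, all final rescaled histories therefore lie in $(1+\delta)\mathcal S$ w.h.p.

**Lower count.** For each $z\in\mathcal S$, neighborhood $U$ of $z$, and $\gamma>0$, w.h.p.

$$\#\{\text{final particles}:\hat Z\in U\}\ge\max\{1,P^{1-I(z)-\gamma}\}.\tag{14}$$

Moving $z$ slightly toward zero, we may assume $\max_iI_i(z)<1$. Choose $\epsilon>0$ with

$$6(m+1)\epsilon<\min\{\gamma,\,1-\max_iI_i(z)\}.$$

Let $z^{(i)}$ be the block of $z$ in window $i$. Choose balls $U_i$ centered at these blocks, small enough that three properties hold:

- Their product lies in $U$.
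- On that product, each $\phi_k$ is within $\epsilon$ of $\phi_k(z)$.
- For large $P$, a fresh rescaled noise block falls in $U_i$ with probability at least $P^{-\|z^{(i)}\|^2/2-\epsilon}$.

The last property follows by bounding the Gaussian density below on $\sqrt LU_i$.

Let $N_i$ count the particles with rescaled history in $U_1\times\dots\times U_i$ at the end of window $i$. Let $N_i^+$ count their offspring, with $N_0^+=P$. For $0\le i\le m$, put

$$I_i^+=\tfrac12\|z_{1:t_i}\|^2+\phi_{t_i}(z)\le I_{i+1}(z).$$

We claim that, w.h.p.,

$$N_i\ge P^{1-I_i(z)-(6i-4)\epsilon},\qquad N_i^+\ge P^{1-I_i^+-6i\epsilon}.\tag{15}$$

All these exponents are positive. Each count has conditional variance at most its conditional mean: $N_i$ is binomial, and $N_i^+$ obeys (R). By Chebyshev's inequality, a count with conditional mean $M$ is below $M/2$ with conditional probability at most $4/M$.

Suppose the bound on $N_{i-1}^+$ holds. Since $I_{i-1}^++\frac12\|z^{(i)}\|^2=I_i(z)$, the conditional mean of $N_i$ is at least $P^{1-I_i(z)-(6i-5)\epsilon}$. This gives the first bound.

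For large $P$, each of these $N_i$ particles has weight at least $P^{\phi_{t_{i-1}}(z)-\phi_{t_i}(z)-3\epsilon}$. The conditional mean of $N_i^+$ is their total weight divided by $\bar W_i$, so it is at least

$$P^{1-I_i^+-(6i-1)\epsilon}/\bar W_i.$$

Since $\bar W_i$ converges to a finite constant, this gives the second bound. Induction proves Equation 15, and its first bound at $i=m+1$ proves Equation 14.

Covering $\mathcal S$ by finitely many small balls now proves part 1.

**Locating the pick.** W.h.p. all rescaled histories lie in $2\mathcal S$, where $W=P^{F(\hat Z)+o(1)}$ uniformly. For $\beta=\infty$, part 2 follows from part 1 and continuity of $F$.

For finite $\beta$, put $G=\beta F-I$ and $G_*=\max_{\mathcal S}G$. Let $O$ be an open neighborhood of the maximizers. By compactness, there are $\delta,\gamma>0$ such that $G\le G_*-5\gamma$ on $(1+\delta)\mathcal S\setminus O$.

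Divide the particles outside $O$ into the finitely many classes $j\gamma\le I(\hat Z)<(j+1)\gamma$. By Equation 13, class $j$ has at most $P^{1-j\gamma+\gamma}$ members w.h.p. Each has $W^\beta\le P^{G_*+j\gamma-3\gamma}$. The sum of $W^\beta$ outside $O$ is thus $O(P^{1+G_*-2\gamma})$.

By Equation 14, a small neighborhood of a maximizer contributes at least $P^{1+G_*-\gamma}$ w.h.p. The pick therefore lies in $O$ w.h.p. ∎

### A.3 THE SCALING LAW

*Proof of Theorem 3.2.*

**Quadratic parts.** Put $\kappa_k=s^2/(s^2+\sigma_k^2)$. If $V$ is the compactly supported component of the prior, then

$$D_k(x)=\kappa_kx+(1-\kappa_k)\mathbb E[V\mid x]=\kappa_kx+O(1),$$

uniformly in $x$. The linear coefficient in Equation 2 is

$$\kappa_k+\frac{\sigma_{k+1}^2}{\sigma_k^2}(1-\kappa_k)=\frac{\kappa_k}{\kappa_{k+1}}.$$

Therefore $D_k(X_k)=Y_k+O(1)$, where $Y_k=\sum_{l\le k}b_lz_l$ and the error is bounded uniformly over histories.

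Choose coordinates that diagonalize $A^\top A$, with eigenvalues $\lambda_j$. Condition (Q) holds with

$$\phi_k=\frac12\sum_jh_{k,j}\lambda_jY_{k,j}^2,\qquad h_{k,j}=\begin{cases}1&\text{(plug-in)},\\\big(1+\lambda_j\sum_{l>k}b_l^2\big)^{-1}&\text{(exact)}.\end{cases}\tag{16}$$

The plug-in case is immediate. For the exact case, note that $J(X_{\rm out})$ lies between $\frac{1-\epsilon}2\|AY_n\|^2-C_\epsilon$ and $\frac{1+\epsilon}2\|AY_n\|^2+C_\epsilon$. Insert these bounds into Equation 3 and apply, in each coordinate,

$$\mathbb E\,e^{-\alpha(x+\sqrt wZ)^2/2}=(1+\alpha w)^{-1/2}e^{-\alpha x^2/(2(1+\alpha w))},\qquad Z\sim\mathcal N(0,1),\tag{17}$$

with $\alpha=1\pm\epsilon$. As $\epsilon\to0$, the quadratic coefficients tend to those in Equation 16.

The transition correction adds to $\Phi_k$ terms of the form $\langle g,Z\rangle/\omega+\|g\|^2/(2\omega^2)$. These are $O(1+\|z\|)$, so they leave $\phi_k$ unchanged.

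**One coordinate.** Both $I$ and $F$ are sums of coordinate contributions $I^{[j]}$ and $F^{[j]}$. Take a coordinate with $\lambda_j=\|A\|^2$, and put $x=\sqrt{\lambda_j}Y_{\tau,j}$ and $x'=\sqrt{\lambda_j}Y_{n,j}$. Then $F^{[j]}=\frac12(hx^2-x'^2)$. By Cauchy–Schwarz,

$$I^{[j]}\ge\tilde I:=\frac12\Big[\Big(h+\frac1a\Big)x^2+\frac{(x'-x)^2}v\Big].$$

Equality holds exactly when $z_{k,j}$ is proportional to $b_k$ on each of the ranges $k\le\tau$ and $k>\tau$. Using Equation 4 and expanding gives

$$\mu\tilde I-F^{[j]}=\frac{\big((\mu+v)x'-\mu x\big)^2}{2v(\mu+v)}.\tag{18}$$

Thus $F^{[j]}\le\mu I^{[j]}$, and nonzero equality cases exist. At equality $x=(\mu+v)x'/\mu$, and substitution gives $\frac12x'^2=cI^{[j]}$.

**All coordinates.** A smaller positive eigenvalue gives the same inequality with a root $\mu_j$, obtained by scaling $a$ and $v$ down by a common factor. Write the root equation as

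$$1-\mu=\frac{\mu}{ha}+\frac{\mu}{h(\mu+v)}.$$

For fixed $\mu\in(0,1)$ and either choice of $h$, the right side strictly decreases with the common scale of $a$ and $v$. It also increases with $\mu$. Hence $\mu_j<\mu$. Coordinates with $\lambda_j=0$ have $F^{[j]}=0$.

Summing gives $F\le\mu I$. Equality requires all other coordinates to vanish and the top coordinates to satisfy the conditions above. Every equality case therefore has

$$\phi_n=cI.\tag{19}$$

**Earlier resampling steps.** In an equality case, for $k\le\tau$,

$$Y_k=\frac{\sum_{l\le k}b_l^2}{\sum_{l\le\tau}b_l^2}\,Y_\tau.$$

Since $h_{k,j}$ is nondecreasing in $k$, we have $\phi_k\le\phi_\tau$. It follows that $I_i\le I$ for every window. All equality cases with $I=1$ thus belong to $\mathcal S$.

**Parts 1 and 2.** The equality cases with $I=1$ are exactly the maximizers of $F$ on $\mathcal S$. Since $\beta F-I\le(\beta\mu-1)I$, they are also exactly the maximizers of $\beta F-I$ when $\beta\mu>1$. By Equation 19, $\phi_n=c$ on this set. On bounded sets, $J(X_{\rm out})/L=\phi_n(\hat Z)+o(1)$, so Theorem 3.1 proves part 1.

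If $\beta\mu<1$, then $I-\beta F\ge(1-\beta\mu)\|z\|^2/2$. By (Q), $(1+J)W^\beta$ is $\eta$-integrable. Equation 12 proves part 2.

**Part 3.** Put $I^\nu=\frac12\|z\|^2+\phi_n$ and $c_\nu=(a+v)/(1+a+v)$. Cauchy–Schwarz gives $\phi_n\le(a+v)\|z\|^2/2$. Equivalently, $\phi_n\le c_\nu I^\nu$, with equality along a line.

Up to a constant factor, the density of $\nu$ is $e^{-I^\nu+o(\|z\|^2)}$. Also, $J=\phi_n+o(\|z\|^2)$. Consequently,

$$\nu(J\ge xL)=P^{-x/c_\nu+o(1)}\qquad(x>0).$$

The upper bound follows because $\mathbb E_\nu e^{tJ}<\infty$ for $t<1/c_\nu$. For the lower bound, integrate over $\sqrt L$ times a small ball around a point of that line with $\phi_n$ slightly above $x$. By independence, the largest of $\lceil P^\theta\rceil$ losses, divided by $L$, tends to $\theta c_\nu=c$ in probability.

Finally, put $u=(h+1/a)^{-1}$. Equation 4 becomes

$$\mu^2+\big(v+u(1-h)\big)\mu=huv.$$

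As $v\to0$, we have $1-h=O(v)$ and $u\to a/(1+a)$. Hence $\mu^2\sim uv$, $c\to a/(2(1+a))$, and $\theta\to1/2$. ∎

**Adaptive triggers.** Run all $2^{n-1}$ fixed schedules on shared random inputs. An adaptive run coincides with the run for the schedule it chooses. A union bound makes the conclusion hold for all schedules at once. For the empty schedule, $F=-\phi_n$, so every maximizer has $\phi_n=0$.

*Proof of Corollary 3.3.* The two-step model is Equation 2 with prior $\mathcal N(0,s^2I)$ and

$$s^2=a+v,\quad\sigma_1^2=vs^2/a,\quad\sigma_2=0,\quad\omega_1^2=s^2+\sigma_1^2,\quad\omega_2^2=v.$$

Under $\eta$, the first prediction is $\mathcal N(0,uI_d)$. Put $p=hu=a/(1+a+v)$. Remove a constant factor from $W$, which does not affect ESS. Equation 17 and one further Gaussian integral give

$$\eta(W^\beta)=\big(1+\beta v(1+p)-\beta^2pv\big)^{-d/2},\qquad\beta=1,2.$$

By Lemma A.1,

$$\mathrm{ESS}/P\longrightarrow(1+v)^{-d}\big(1+2v(1-p)\big)^{d/2}.$$

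As $a\to\infty$, this tends to $\rho=(1+v)^{-d}$, so $\zeta^2=v/(1+v)$. The root equation becomes $(\mu+v)^2=v(1+v)$, whose positive solution is $\mu=\zeta/(1+\zeta)$. Thus $c$ and $\theta$ both tend to $\mu^2/(2v)=(1-\zeta)/(2(1+\zeta))$. ∎

### A.4 THE SHARPENING THRESHOLD

*Proof of Theorem 3.4.* Define

$$\psi(t)=\log\mathbb E_q[e^{-tJ}\mid Z_{1:\tau}],\qquad H=e^{\psi(1)},\qquad M=e^{\psi(\beta)-(\beta-1)\psi(1)}.$$

The function $\psi$ is convex and nonincreasing, differentiable for $t>0$, and zero at $t=0$. We have $\eta\propto Hq$ and $W\propto e^{-J}/H$. For $1\le\beta\le2$, convexity and monotonicity give $\beta\psi(1)\le\psi(\beta)\le\psi(1)$. Hence

$$H\le M\le H^{2-\beta}\le1.$$

Since $\eta(W^\beta)$ is proportional to $\mathbb E_qM$, Equation 12 applies. Under $\nu_\beta$, the history up to $\tau$ has density $M/\mathbb E_qM$ relative to $q$. Given that history, the mean of $-J$ is $\psi'(\beta)$.

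Convexity also gives $\psi(\beta)\le\psi(1)+(\beta-1)\psi'(\beta)$ and $\psi(1)\le\psi'(1)\le\psi'(\beta)$. Because $2-\beta\ge0$,

$$\log M\le(2-\beta)\psi(1)+(\beta-1)\psi'(\beta)\le\psi'(\beta).$$

Jensen's inequality for $x\log x$ now yields

$$-\mathbb E_{\nu_\beta}J\ge\frac{\mathbb E_q[M\log M]}{\mathbb E_qM}\ge\log\mathbb E_qM\ge\log\mathbb E_qH=\log\mathbb E_qe^{-J}.$$

The other inequality in Equation 7 is also Jensen's. This proves part 1.

For the remaining parts, use the two-step model with $d=1$. Let $a\to\infty$ and then $v\to\infty$. With exact potentials, Equation 6 gives $1/\mu\to2$. With plug-in potentials, Equation 4 gives $1/\mu\to1$. In each case, finite $a$ and $v$ can be chosen with $1/\mu<\beta$, and Theorem 3.2 applies. ∎

### A.5 A LAST STEP FROM AN ARBITRARY POPULATION

Write $R=Ax-y$ and $R'=Ax'-y$. Equation 8 gives $R'=(1-v)R+\sqrt v\,\xi$. The simplified log-weight is

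$$J(x)-J(x')=v\|R\|^2-\sqrt v\langle R,\xi\rangle-\tfrac12\|R'-R\|^2.\tag{20}$$

*Proof of Proposition 4.1.* The log density ratio is

$$-\frac{\|x'-x\|^2}{2\omega^2}+\frac{\|Z\|^2}2=-\frac v2\|R\|^2+\sqrt v\langle R,\xi\rangle.$$

Adding Equation 20 and completing the square gives

$$2\log W=v\|R\|^2-\|R'-R\|^2=\frac{v\|R'\|^2-\|R'-(1-v)R\|^2}{1-v}.$$

This is Equation 9. It implies $J(X^{(\infty)})\ge J(x_p')-\frac12\|\xi_p\|^2$ for every $p$. The right side has expectation $(1-v)^2J(x_p)-(1-v)r/2$. Maximizing over $p$ proves Equation 10. ∎

*Proof of Proposition 4.2.* For simplified weights, $\log W_p/\sqrt v\to-\langle R_p,\xi_p\rangle$. These limits are independent centered Gaussians with variances $2J(x_p)$. They have no ties almost surely, so the maximizing index converges.

Proposition 2.1 of Evans et al. (2014) states that, among at least three independent centered Gaussians with distinct positive variances, the probability of being the minimum strictly increases with the variance. By symmetry, the same holds for the maximum. This proves the first case.

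For corrected weights, Equation 9 shows that the limiting winner maximizes $J(x_p)-E_p$, where the $E_p=\frac12\|\xi_p\|^2$ are i.i.d. Suppose $J(x_p)>J(x_l)$. Exchanging $E_p$ and $E_l$ preserves probability and turns every win for $l$ into a win for $p$. With positive probability, $p$ wins both before and after the exchange: take $E_p,E_l$ small and all other $E_j$ large. Those wins do not arise from wins for $l$, so $\pi_p>\pi_l$. ∎

*Proof of Proposition 4.3.* Put $R_*=\sqrt{2J_*}$ and $\delta=\sqrt{2B}$. A union bound gives $\max_p\|\xi_p\|^2\le(2+o(1))L$ w.h.p. Since $v\to0$,

$$\max_p\|R_p'-R_p\|\le\delta+o(1)\quad\text{w.h.p.}\tag{21}$$

**Case $B=0$.** Since $\sqrt vL=o(\sqrt L)$, Equation 20 gives

$$\log W_p/\sqrt v=-\langle R_p,\xi_p\rangle+o(\sqrt L),$$

uniformly in $p$, w.h.p. Fix $0<r_0<r_1<R_*$. Among particles with $\|R_p\|\le r_0$, this quantity is at most $(r_0+o(1))\sqrt{2L}$. A positive fraction have $\|R_p\|\ge r_1$, and their maximum is at least $(r_1-o(1))\sqrt{2L}$. The winner therefore has $\|R\|>r_0$ w.h.p. Let $r_0\uparrow R_*$ and use Equation 21.

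**Case $B>0$.** The function $f(t)=t^2-(t-\delta)_+^2$ is continuous and strictly increasing on $[0,\infty)$. Equation 21 gives $2\log W_p\le f(\|R_p\|)+o(1)$ uniformly, w.h.p.

Fix a small $\epsilon>0$. For a particle with $\|R_p\|>R_*-\epsilon$, consider the ball of radius $\epsilon\delta/2$ centered at

$$-(1-\epsilon)\min\{\delta,\|R_p\|\}\,R_p/\|R_p\|.$$

Every point of this ball has norm at most $(1-\epsilon/2)\delta$. Since $\delta^2/(2v)=(1+o(1))L$, the vector $\sqrt v\,\xi_p$ falls in it with probability at least $P^{-(1-\epsilon/2)^2+o(1)}$.

There are order $P$ such particles, with independent noise, so w.h.p. at least one succeeds. It has $2\log W\ge f(R_*)-O(\epsilon)-o(1)$. Hence $\max_p2\log W_p\to f(R_*)$ in probability.

Strict monotonicity of $f$ forces the winner to have $\|R\|\to R_*$. Its final residual therefore satisfies

$$\|R'\|^2=\|R\|^2-2\log W\longrightarrow(R_*-\delta)_+^2.$$

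Dividing by two gives Equation 11. ∎

### A.6 RELATION TO ESTABLISHED RESULTS

Lemma A.1 is classical. Counting only histories that survive at every level is the standard method for branching random walks (Biggins, 1978) and the generalized random energy model (Derrida, 1985). Theorem 3.1 adapts it to a population of fixed size with weight-dependent resampling. The Gaussian comparison in Proposition 4.2 belongs to Evans et al. (2014). The limit shape, the scaling law and its ESS form, the sharpening threshold, and the conclusions about terminal picks in Section 4 are, to our knowledge, new.

## B SCOPE AND LIMITATIONS

Theorem 3.2 fixes the dimension and time grid before taking $P\to\infty$. Its constant comes from the Gaussian tails of the prior, so convergence may be very slow when $s$ is small or the dimension is large. We do not treat the critical value $\beta=1/\mu$. Systematic resampling need not satisfy (R), so Section 3 does not cover it. Section 4 allows any resampling scheme, but assumes an isotropic last step in prediction space.

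We report no experiments. When one particle carries nearly all the weight, the heaviest and proportional picks usually coincide. Several inverse-problem settings of Anonymous (2027) are in this regime, and we do not claim to explain their measured gains.

## C RELATED WORK

**Particle guidance.** Wu et al. (2023) and Kim et al. (2025) prove consistency of weighted estimates. Strasman et al. (2026) separate particle error from model and discretization error. Our results are compatible with these guarantees, because the heaviest particle can diverge while carrying a vanishing share of the weight.

**Extremes in particle systems.** Deviation principles such as that of Douc et al. (2004) concern unlikely values of population averages. Theorem 3.1 instead describes rare particles in a typical run. Bickel et al. (2008) study when the largest normalized weight approaches one in high dimension. Driessen & Boers (2008) distinguish the heaviest particle from the posterior mode. We determine that particle's location and loss as functions of the budget.

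**Harmful selection.** Reward over-optimization arises when a learned score differs from utility (Gao et al., 2023). Aldous (2019) shows that the winner of a forecasting contest can be a less accurate entrant whose score has greater variance. Our mechanism is closer to the latter, with resampling erasing each particle's earlier advantage. Anonymous (2027) show that equal ESS readings can accompany opposite effects of reweighting. Corollary 3.3 gives a family in which ESS determines the scaling exponent, and a higher reading means a worse returned output.
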